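# Error correction in tomography: minimax exponents for generalized Radon transforms with impulsive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a function of Sobolev smoothness $s$ on $\mathbb R^d$ from its integrals over a smooth family of $k$-dimensional manifolds. The data are arbitrarily wrong on an unknown set of measure $\eta$ and have $L^1$ error $\varepsilon$ elsewhere. For injective transforms that satisfy the Bolker condition and see every singularity, Tikhonov regularization with an $L^1$ or Huber fidelity term and a priori parameters has error $O(\eta^{s/m}+\varepsilon^{2s/(2s+k+m)})$. The number $m$ is computed from the relative position of two manifolds that see the same singularity. We determine the optimal $m$ for $k$-plane transforms, geodesic transforms of simple metrics, spherical means centered on a sphere and, for $s\ge1/2$ and differenced data, two classes of cone-beam trajectories. The lower bounds apply to all methods. They match up to constants if $m=d-k$. Otherwise they match up to an arbitrarily small loss in the exponent and, except for the classical Radon transform, require $\varepsilon\ge\eta^K$ for some fixed $K$.

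**Key words.** variational regularization, impulsive noise, tomography, minimax rates, microlocal analysis

**AMS subject classifications.** 65J20, 44A12, 35S30

## 1. Introduction

Let $\Omega$ be the open unit ball of $\mathbb R^d$, and let $(X_z)_{z\in\mathbb M}$ be a smooth family of submanifolds of dimension $1\le k\le d-1$. We want to recover a function $u^\dagger$ supported in $\overline\Omega$ from its generalized Radon transform
$$Tu^\dagger(z)=\int_{X_z}u^\dagger(x)\,w(z,x)\,d\sigma(x),\qquad z\in\mathbb M,$$
where $w$ is a smooth positive weight. The data $g^{\rm obs}\in L^1(\mathbb M)$ contain impulsive noise in the sense of Hohage and Werner [9, 10]:
$$\|g^{\rm obs}-Tu^\dagger\|_{L^1(\mathbb M\setminus E)}\le\varepsilon\quad\text{for some set }E\text{ with }|E|\le\eta. \tag{1.1}$$
The set $E$ is unknown and may depend on $u^\dagger$. Defective detectors and transmission errors produce data of this kind; see [14]. As in [10], we consider
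$$\hat u_\alpha=\operatorname*{argmin}_u\Big[\frac1\alpha\mathcal H_\beta(T_hu-g^{\rm obs})+\frac12\|u\|_{H^t}^2\Big], \tag{1.2}$$
where $\mathcal H_\beta$ is the Huber functional, $\mathcal H_0=\|\cdot\|_{L^1}$, and $T_h$ approximates $T$.

The analysis in [9, 10, 13] controls the influence of $E$ by interpolation inequalities that hold for all Sobolev or analytic functions on $\mathbb M$. For finitely smoothing operators, the resulting bounds involve the order of smoothing and $\dim\mathbb M$. Tomographic data, however, are often redundant, and such inequalities cannot detect this. We ask how much corruption the redundancy can correct, and whether a convex method can exploit it.

Fix $s>0$. Let $\Delta(\varepsilon,\eta)$ be the infimum, over all maps $L^1(\mathbb M)\to L^2(\Omega)$, of the worst $L^2$ reconstruction error subject to $\|u^\dagger\|_{H^s}\le1$ and (1.1). Put
$$\omega_m(\varepsilon,\eta):=\eta^{s/m}+\varepsilon^{2s/(2s+k+m)}.$$
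We say that $T$ has **effective dimension** $m$ if, for all $\delta,K>0$ and all sufficiently small $\varepsilon,\eta$,
$$\Delta\lesssim\omega_m,\qquad\text{and}\qquad \Delta\gtrsim\omega_m^{1+\delta}\ \text{ whenever }\varepsilon\ge\eta^K. \tag{1.3}$$
Thus corruption limits the resolution to about $\eta^{1/m}$, and a small $m$ is desirable. Our results are of three kinds.

(A) *Upper bounds.* Suppose that $T$ is injective and satisfies the Bolker condition. Suppose also that every covector is conormal to two interior members of the family, possibly equal, whose conormal bundles have tangent spaces meeting in dimension at most $e$. Then (1.2) attains $\omega_m$ with $m=(d+e)/2$.

(B) *Lower bounds.* No smooth family has effective dimension below $\max\{d-k,(d+1)/2\}$, however many parameters it has. Further lower bounds hold for flat manifolds and for manifolds with high-order contact.

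(C) *Exact exponents.* The bounds meet in the cases listed in Table 1.1.

| Manifolds of integration | $\dim\mathbb M$ | $m$ |
|---|---|---|
| all $k$-planes | $(k+1)(d-k)$ | $\max\{k+1,d-k\}$ |
| geodesics of a simple metric | $2d-2$ | $\max\{2,d-1\}$ |
| spheres centered on a sphere around $\overline\Omega$ | $d$ | $(d+1)/2$ |
| the same, with a small cap of centers removed | $d$ | $d$ |
| rays from three orthogonal circles in $\mathbb R^3$ | $3$ | $2$ |
| rays from two orthogonal circles in $\mathbb R^3$ | $3$ | $3$ |

*Table 1.1. Effective dimensions. The last two rows require $s\ge1/2$ and circles of radius greater than $\sqrt2$.*

For X-ray data on all lines in $\mathbb R^3$, the minimax error is of exact order $\eta^{s/2}+\varepsilon^{2s/(2s+3)}$, although the object has three variables and the data have four. In three-dimensional photoacoustic tomography, removing an arbitrarily small cap from the detector sphere changes the exponent of $\eta$ from $s/2$ to $s/3$. Both detector geometries satisfy the same two-sided Sobolev estimates (cf. [17]). Such estimates therefore do not determine the rates under impulsive noise.

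Several ingredients have a history. The robustness of $L^1$ fitting for signals that cannot concentrate on small sets is Logan's phenomenon; see [3]. Our use of it in Theorem 3.2 follows [9, 10]. The pairing of two representations of one signal in Theorem 3.1 is modeled on the uncertainty principle of Elad and Bruckstein [4]. We combine it with Guillemin's description of normal operators [7]. The test functions in the lower bounds are of Knapp and curvelet type; cf. [2]. To our knowledge, the interpolation inequality of Theorem 3.1 and the resulting dependence of minimax exponents on redundancy are new.

Section 2 contains the assumptions. Upper and lower bounds are proved in Sections 3 and 4. Section 5 treats examples satisfying the Bolker condition, and Section 6 treats cone-beam data, which violate it. Open questions are collected in Section 7.

## 2. Assumptions and preparations

### 2.1. Notation

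We write $\|\cdot\|_r$ for the Fourier norm of $H^r(\mathbb R^d)$, and $\mathcal X^r$ for the real elements of $H^r$ supported in $\overline\Omega$. The minimum in (1.2) is taken over $\mathcal X^t$. The only properties of $\mathcal H_\beta$ that we use are convexity, continuity on $L^1$, and
$$\|g\|_{L^1}-\tfrac\beta2|\mathbb M|\le\mathcal H_\beta(g)\le\|g\|_{L^1}. \tag{2.1}$$
Implicit constants never depend on noise levels or on the frequency parameters $\lambda,\mu$.

### 2.2. Views of a covector

Let $U\supset\overline\Omega$ be an open ball. Let $\mathbb M$ be a compact subset of a manifold $\widetilde{\mathbb M}$ carrying a smooth positive density. Throughout, $Z\subset\widetilde{\mathbb M}\times U$ is a closed embedded submanifold of codimension $d-k$ whose two projections are submersions, and $X_z=\{x:(z,x)\in Z\}$.

By compactness, the $X_z$ with $z\in\mathbb M$ are, near $\overline\Omega$, graphs with uniform $C^\infty$ bounds in balls of a fixed radius. We write $\delta_z=w(z,\cdot)\,d\sigma|_{X_z}$, so that $T^*g=\int g(z)\delta_z\,dz$.

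The canonical relation of $T$ is $\mathcal C=\{(z,\zeta,x,\xi):(z,x,\zeta,-\xi)\in N^*Z\setminus0\}$. Let $\pi:\mathcal C\to T^*\widetilde{\mathbb M}$ be the projection.

**Definition 2.1.** A *view* of a covector $(x,\xi)$, $\xi\ne0$, is a point $z$ with $(x,\xi)\in N^*X_z$. It determines a unique point $(z,\zeta,x,\xi)\in\mathcal C$. The view is *nondegenerate* if $d\pi$ is injective at this point. It is *regular* if, in addition, $\pi^{-1}(z,\zeta)$ is a single point and $z$ is interior to $\mathbb M$.

These conditions on $\pi$ are the pointwise form of the Bolker condition. Suppose that in local coordinates $X_z=\{y''=G(z,y')\}$ with $y'\in\mathbb R^k$. Then $\xi=(-\theta\cdot\nabla_{y'}G,\theta)$ and $\zeta=\theta\cdot\nabla_zG$ for some $\theta\in\mathbb R^{d-k}$. Hence nondegeneracy means that
$$z\mapsto\big(G(z,y'),\ \theta\cdot\nabla_{y'}G(z,y')\big)\quad\text{has rank }d. \tag{2.2}$$

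**Assumption A.** All views $z\in\mathbb M$ of covectors over $\overline\Omega$ are nondegenerate, and $T$ is injective on smooth functions supported in $\overline\Omega$.

A *cutoff at* $(x_0,\xi_0)$, $|\xi_0|=1$, is an operator $\Psi=q(D)\varphi$. Here $\varphi\in C_c^\infty(U)$ and $q\in C^\infty(\mathbb R^d)$ are nonnegative, $\varphi(x_0)q(\xi_0)>0$, and $q$ vanishes near $0$ and is homogeneous of degree zero for $|\xi|\ge1/2$. We call $\Psi$ narrow if $\varphi q$ is supported in a small conic neighborhood of $(x_0,\xi_0)$.

We use the following standard facts; see [7] and [11, Theorem 25.2.3 and Section 25.3].

**Proposition 2.2.**

(a) *Let $z_0$ be a regular view of $(x_0,\xi_0)$, $x_0\in\overline\Omega$. Let $\chi\in C_c^\infty$ be supported sufficiently near $z_0$, and let $\Psi$ be a sufficiently narrow cutoff. On distributions supported in $\overline\Omega$, the operator $\Psi T^*\chi T$ is pseudodifferential of order $-k$. Its principal symbol is $q\varphi$ times the integral of $\chi$ against a positive density on the set of views of $(x,\xi)$. If $\dim\mathbb M=d$, then $\Psi T^*\chi$ maps $H^r$ boundedly to $H^{r+k/2}$ for all $r$.*

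(b) *Under Assumption A, $\|Tv\|_{L^2(\mathbb M)}\lesssim\|v\|_{-k/2}$ for $v\in\mathcal X^{-k/2}$.*

Part (a) needs the Bolker condition at only one point. Indeed, by compactness, only a small conic neighborhood of that point of $\mathcal C$ contributes to the composition, and $\pi$ is an injective immersion there.

### 2.3. Coherence of two views

**Definition 2.3.** Two views $z_1,z_2$ of $(x_0,\xi_0)$, not necessarily distinct, form an *$m$-pair* if the following holds. There are neighborhoods of $z_1$ and $z_2$ such that, for all sufficiently narrow cutoffs $\Psi$ and all $p\in C_c^\infty(\{1/2\le|\xi|\le2\})$,
$$|\langle p(D/\mu)\Psi\delta_z,\Psi\delta_{z'}\rangle|\lesssim\mu^{m-k},\qquad\mu\ge1, \tag{2.3}$$
uniformly for $z,z'$ in the respective neighborhoods.

**Assumption B.** For a given $m>0$, every covector over $\overline\Omega$ has an $m$-pair of regular views.

This assumption can be checked geometrically. We say that $X$ and $Y$ have contact of order at least $j$ at $x_0$ if $\operatorname{dist}(x,Y)=O(|x-x_0|^j)$ for $x\in X$.

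**Lemma 2.4.** *Let $z_1,z_2$ be views of $(x_0,\xi_0)$, and let $L_i$ be the tangent space of $N^*X_{z_i}$ at $(x_0,\xi_0)$.*

(a) *They form an $m$-pair with $m=(d+e)/2$, where $e=\dim(L_1\cap L_2)$.*

(b) *If $d=2$ and the two curves have contact of exact order $j<\infty$, they form an $m$-pair with $m=2-1/j$.*

*Proof.* (a) Choose local parametrizations $\gamma_z$ of $X_z$, smooth in $z$, with $\gamma_{z_i}(0)=x_0$. The inner product in (2.3) equals $\mu^d$ times an oscillatory integral with a compactly supported smooth amplitude and phase
$$-\mu\,\xi\cdot(\gamma_z(u)-\gamma_{z'}(u')),\qquad(u,u',\xi)\in\mathbb R^{2k+d}.$$
For $(z,z')=(z_1,z_2)$, the point $(0,0,\xi_0)$ is critical. A vector $(a_1,a_2,\dot\xi)$ lies in the kernel of the Hessian there if and only if
$$d\gamma_{z_1}a_1=d\gamma_{z_2}a_2,\qquad\dot\xi\cdot d\gamma_{z_i}+\xi_0\cdot d^2\gamma_{z_i}a_i=0\quad(i=1,2).$$
These equations describe $L_1\cap L_2$. The Hessian therefore has rank $2k+d-e$, and the same holds at positive multiples of $\xi_0$.

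A symmetric matrix has a nonsingular principal submatrix of size equal to its rank. After a finite partition in $|\xi|$, we apply stationary phase in the corresponding variables and treat the others as parameters [11, Theorem 7.7.6]. This gives the bound $\mu^{d-(2k+d-e)/2}=\mu^{m-k}$.

(b) Write the curves as graphs in Euclidean coordinates, and put $F=G(z,\cdot)-G(z',\cdot)$. Locally, $|F^{(j)}|\gtrsim1$, so $|\{|F|\le r\}|\lesssim r^{1/j}$. The kernel of $p(D/\mu)q(D)^2$ is $O(\mu^2(1+\mu|x|)^{-4})$. Hence the inner product is bounded by a multiple of $\mu\int(1+\mu|F(u)|)^{-2}du\lesssim\mu^{1-1/j}$. ∎

## 3. Error bounds

Our first main result is an interpolation inequality on the range of $T$. It has the form of Nash's inequality in dimension $m$.

**Theorem 3.1.** *Let Assumptions A and B hold, and let $t\ge0$. Then, for all $v\in\mathcal X^t$ and $\lambda\ge1$,*
$$\|Tv\|_{L^2}\lesssim\|v\|_{-k/2}\lesssim\lambda^{m/2}\|Tv\|_{L^1}+\lambda^{-k/2-t}\|v\|_t. \tag{3.1}$$

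*Proof.* The first inequality is Proposition 2.2(b).

For each covector choose an $m$-pair of regular views $z_1,z_2$. Choose $\chi_i\ge0$ with small support and $\chi_i(z_i)>0$, and then a narrow cutoff $\Psi$. Put $V_i=\Psi T^*\chi_i$. By Proposition 2.2(a), $V_iT$ has order $-k$ and principal symbol $q\varphi\,n_i$, with $n_i>0$ on the support of $q\varphi$.

Finitely many of the sets $\{q\varphi>0\}$ cover $\overline\Omega\times S^{d-1}$. We index them by $l$. The operator $\sum_l(V_{l,2}T)^*|D|^kV_{l,1}T$ has order $-k$ and a positive principal symbol over $\overline\Omega$. Gårding's inequality gives
$$\|v\|_{-k/2}^2\lesssim\sum_l\big|\langle|D|^kV_{l,1}Tv,V_{l,2}Tv\rangle\big|+\|v\|_{-(k+1)/2}^2. \tag{3.2}$$

Fix $l$ and a dyadic partition $1=p_0(\xi)+\sum_{\mu=1,2,4,\dots}p(\xi/\mu)$. Put $\Pi_\lambda=p_0(D)+\sum_{\mu\le\lambda}p(D/\mu)$. For $g\in L^1(\mathbb M)$,
$$\langle p(D/\mu)V_1g,V_2g\rangle=\iint(\chi_1g)(z)\,(\chi_2g)(z')\,\langle p(D/\mu)\Psi\delta_z,\Psi\delta_{z'}\rangle\,dz\,dz'.$$
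We use (2.3) with $|\xi|^\gamma p(\xi)$ in place of $p$ and sum over $\mu\le\lambda$. The term with $p_0$ has a bounded kernel. Thus
$$|\langle|D|^\gamma\Pi_\lambda V_1g,V_2g\rangle|\lesssim\lambda^{\gamma+m-k}\|g\|_{L^1}^2\qquad\text{if }\gamma+m-k>0. \tag{3.3}$$
The remaining frequencies satisfy $|\xi|\ge\lambda/2$, so
$$|\langle|D|^k(1-\Pi_\lambda)V_1Tv,V_2Tv\rangle|\lesssim\lambda^{-k-2t}\|V_1Tv\|_{k+t}\|V_2Tv\|_{k+t}\lesssim\lambda^{-k-2t}\|v\|_t^2.$$
Together with (3.2) and (3.3) for $\gamma=k$, this proves (3.1) with the additional term $\|v\|_{-(k+1)/2}$ on the right.

To absorb this term, we show that for each $\vartheta>0$,
$$\|v\|_{-(k+1)/2}\le\vartheta\|v\|_{-k/2}+C_\vartheta\|Tv\|_{L^1}. \tag{3.4}$$
Otherwise there are $v_n$ with $\|v_n\|_{-k/2}=1$, $\|v_n\|_{-(k+1)/2}\ge\vartheta$ and $\|Tv_n\|_{L^1}\to0$. By compact embedding, a subsequence converges weakly to some $v\ne0$ with $Tv=0$. At every covector one of the operators $V_{l,1}T$ is elliptic, so $v$ is smooth. This contradicts Assumption A. ∎

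We state the error bound for an abstract operator $S$, because Section 6 requires a choice other than $S=T$. From now on, $b:=(k+m)/2$.

**Theorem 3.2.** *Let $a,t\ge0$ and $\lambda,C_0\ge1$. Let $S,S_h:\mathcal X^t\to L^1(\mathbb M)$ be bounded linear operators with $\|S-S_h\|\le h$ and*
$$\lambda^a\|v\|_{-a}+\lambda^{k/2}\|Sv\|_{L^2}\le C_0\big(\lambda^b\|Sv\|_{L^1}+\lambda^{-t}\|v\|_t\big),\qquad v\in\mathcal X^t. \tag{3.5}$$
*Suppose that $\|u^\dagger\|_s\le1$ with $t\le s\le2t+a$, and that (1.1) holds with $S$ in place of $T$. Put $c=(8C_0)^{-2}$, and assume*
$$\eta\le c\lambda^{-m},\qquad\varepsilon+\beta+h\le\lambda^{-s-b},\qquad\alpha=c\lambda^{s-2t-b}.$$
*Then the minimizer (1.2), formed with $S_h$, satisfies $\|\hat u_\alpha-u^\dagger\|_0\le C\lambda^{-s}$, where $C$ depends only on $C_0$ and $|\mathbb M|$.*

*Proof.* The functional is continuous, coercive and strictly convex, so it has a unique minimizer. Put
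$$v=\hat u_\alpha-u^\dagger,\qquad f=g^{\rm obs}-Su^\dagger,\qquad x=\lambda^{s-t}\|v\|_t,\qquad y=\lambda^{s+b}\|Sv\|_{L^1}.$$
By (3.5), interpolation and the Cauchy–Schwarz inequality,
$$\|v\|_r\le2C_0\lambda^{r-s}(x+y)\quad(-a\le r\le t),\qquad\|Sv\|_{L^1(E)}\le\tfrac18\lambda^{-s-b}(x+y). \tag{3.6}$$
The triangle inequality on $E$ and on its complement gives
$$\|f\|_{L^1}-\|Sv-f\|_{L^1}\le2\varepsilon+2\|Sv\|_{L^1(E)}-\|Sv\|_{L^1}.$$
We compare $\hat u_\alpha$ with $u^\dagger$ in (1.2), and use (2.1) and $|\langle u^\dagger,v\rangle_t|\le\|v\|_{2t-s}$. This yields
$$\tfrac12\|v\|_t^2\le\|v\|_{2t-s}+\frac1\alpha\Big[2\varepsilon+\tfrac\beta2|\mathbb M|+h(2+\|v\|_t)+2\|Sv\|_{L^1(E)}-\|Sv\|_{L^1}\Big].$$
Multiply by $c\lambda^{2s-2t}=\alpha\lambda^{s+b}$. By (3.6) and $\|v\|_t\le x$,
$$\tfrac c2x^2\le2+|\mathbb M|+x+\tfrac12(x+y)-y.$$
Hence $x$ and $y$ are bounded, and (3.6) with $r=0$ proves the claim. ∎

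**Corollary 3.3.** *Let Assumptions A and B hold, let $0\le t\le s\le2t+k/2$, and let $\|T-T_h\|_{\mathcal X^t\to L^1}\le h$. Suppose that $\|u^\dagger\|_s\le1$ and that (1.1) holds. For small $\varepsilon,\eta,\beta,h$, not all zero, choose $\alpha$ as in Theorem 3.2 with*
$$\lambda=\min\{(c/\eta)^{1/m},(\varepsilon+\beta+h)^{-1/(s+b)}\}.$$
*Then $\|\hat u_\alpha-u^\dagger\|_0\lesssim\omega_m(\varepsilon+\beta+h,\eta)$. In particular, $\Delta\lesssim\omega_m$ for every $s>0$.*

*Proof.* Theorem 3.1 gives (3.5) for $S=T$ and $a=k/2$. ∎

## 4. Lower bounds

Assumptions A and B are not needed in this section.

**Theorem 4.1.** *Let $s,\delta,K>0$, and let $\varepsilon,\eta\ge0$ be sufficiently small.*

(a) *For every family as in Section 2.2, $\Delta\gtrsim\omega_{d-k}$.*

(b) *If $\varepsilon\ge\eta^K$, then $\Delta\gtrsim\omega_m^{1+\delta}$ in each of the following cases:*

1. *$m=(d+1)/2$, with no further assumption.*
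2. *$m=k+1$, and each $X_z$ is the intersection of $U$ with an affine plane.*
3. *$m=d-k/j$ with $j\in\{2,3,\dots,\infty\}$, and there are a $k$-dimensional manifold $Y$ and a covector $(x_0,\xi_0)\in N^*Y$, $x_0\in\Omega$, with the following property. Every view $z$ of $(x_0,\xi_0)$ in some neighborhood of $\mathbb M$ is nondegenerate, and $X_z$ has contact of order at least $j$ with $Y$ at $x_0$.*

(c) *For the unweighted Radon transform over all hyperplanes, $\Delta\gtrsim\omega_d^{1+\delta}$ without the condition $\varepsilon\ge\eta^K$.*

*Proof. Reduction to test functions.* Fix a small $\nu>0$, let $\lambda$ be large, and put $r=\lambda^{\nu-1}$. We construct $0\ne v\in C_c^\infty(\Omega)$ and $E\subset\mathbb M$ such that, after normalizing to $\|v\|_0=1$,
$$\|v\|_s\lesssim\lambda^s,\quad|E|\lesssim r^m,\quad\|Tv\|_{L^1(E)}\lesssim r^b,\quad\|Tv\|_{L^1(\mathbb M\setminus E)}=O(\lambda^{-\infty}). \tag{4.1}$$
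For a small constant $c_1$, both $0$ and $u_1=c_1\lambda^{-s}v$ lie in the unit ball of $\mathcal X^s$. If the datum $g^{\rm obs}=0$ satisfies (1.1) for $u_1$, then
$$\Delta\ge\tfrac12\|u_1\|_0\gtrsim r^{s/(1-\nu)}.$$
This applies when $r$ is a small multiple of $\varepsilon^{1/(s+b)}$, with no corrupted set. It also applies when $r$ is a small multiple of $\eta^{1/m}$, provided that $\varepsilon\ge\eta^K$ or that $Tv$ vanishes off $E$. Since $\nu$ is arbitrary, (4.1) suffices.

*Part (a).* Here we take $\nu=0$. Fix an even $B\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $v=B(|x-x_0|/r)$, and let $E$ be the set of $z$ for which $X_z$ meets $\operatorname{supp}v$.

For fixed $z$, the centers $|x_0|\le1/2$ with $z\in E$ have measure $O(r^{d-k})$. By Fubini's theorem, some $x_0$ gives $|E|\lesssim r^{d-k}$. Moreover, $|Tv|\lesssim r^k$, $\|v\|_0\asymp r^{d/2}$, and $Tv=0$ off $E$. This proves (4.1) with $m=d-k$, and hence (a).

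*Nonstationary phase.* For (b) we use the following consequence of [11, Theorem 7.7.1]. Let $\Lambda\ge\lambda^\nu$. Suppose that on a fixed ball, $|\nabla\phi|\gtrsim\Lambda$ and $\nabla^l\phi=O(\Lambda)$ for $l\ge1$. Let $A$ be compactly supported there, with $\nabla^lA=O((\lambda^{-\nu}\Lambda)^l)$ for $l\ge0$. Then
$$\int Ae^{i\phi}=O(\lambda^{-\infty}). \tag{4.2}$$
Each test function below has $l$th derivatives of size $O(\lambda^l)$ and a support of volume comparable to $\|v\|_0^2$. This gives the first bound in (4.1).

*Cases 1 and 2.* Put $\varrho=r^{1/2}$ in case 1 and $\varrho=1/4$ in case 2. For $|x_0|\le1/2$ and $\theta\in S^{d-1}$, let
$$v(x)=B\Big(\frac{|x-x_0|}\varrho\Big)B\Big(\frac{\theta\cdot(x-x_0)}r\Big)\cos\big(\lambda\theta\cdot(x-x_0)\big).$$
Then $\|v\|_0^2\asymp\varrho^{d-1}r$ and $|Tv|\lesssim\varrho^k$. Write $\theta_T(x)$ for the projection of $\theta$ onto $T_xX_z$. Let $E$ be the set of $z$ such that $|\theta_T(x)|\le C_1r/\varrho$ at some $x\in X_z\cap\operatorname{supp}v$.

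Suppose that $z\notin E$ and $x\in X_z\cap\operatorname{supp}v$. Parametrize $X_z$ as a graph $\gamma$ over its tangent plane at $x$, and put $\phi(u)=\lambda\theta\cdot(\gamma(\varrho u)-x_0)$. Then $\Lambda:=|\nabla\phi(0)|\ge C_1\lambda^\nu$. The higher derivatives of $\phi$ are $O(\lambda\varrho^2)=O(\lambda^\nu)$ in case 1 and vanish in case 2. For large $C_1$, (4.2) gives $Tv(z)=O(\lambda^{-\infty})$.

Next fix $z$. We estimate the measure of the pairs $(x_0,\theta)$ for which $z\in E$. In case 1, write $x_0=x_*+n$, where $x_*$ is the nearest point of $X_z$. Bounded curvature gives
$$|\theta_T(x_*)|\lesssim\varrho,\qquad|n|\lesssim\varrho,\qquad|\theta\cdot n|\lesssim\varrho^2.$$
Integrating over $n$, $\theta$ and $x_*$, in this order, gives $O(\varrho^{d-k+1}\varrho^k)=O(r^{(d+1)/2})$. In case 2, $\theta$ lies in a set of measure $O(r^k)$, and then $x_0$ lies in a slab of width $O(r)$.

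In both cases, Fubini's theorem provides $(x_0,\theta)$ with $|E|\lesssim r^m$. Finally, $\varrho^kr^m(\varrho^{d-1}r)^{-1/2}\asymp r^b$ in both cases. This proves (4.1).

*Case 3.* It suffices to treat finite $j$, because the case $j=\infty$ follows by taking $j$ large. Choose coordinates $(y',y'')$ centered at $x_0$ with $Y=\{y''=0\}$ and $\xi_0=dy_d$. Put $\varrho=r^{1/j}$ and
$$v=B(|y'|/\varrho)\,B(|y''|/r)\cos(\lambda y_d).$$
Then $\|v\|_0^2\asymp\varrho^kr^{d-k}$ and $|Tv|\lesssim\varrho^k$.

Let $W$ be a small fixed neighborhood of the compact set of views of $(x_0,\xi_0)$ in $\mathbb M$. For $z\in\mathbb M\setminus W$, the gradient of $y_d|_{X_z}$ is uniformly bounded below near $x_0$. Hence $Tv(z)=O(\lambda^{-\infty})$ by (4.2) with $\Lambda=\lambda$.

For $z\in W$, write $X_z=\{y''=G(z,y')\}$ and let $G_d$ be the last component of $G$. By (2.2),
$$\Xi(z)=\big(G(z,0),\nabla_{y'}G_d(z,0)\big)$$
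is a submersion, and its zeros are the views. There is therefore a view $z_0$ at distance $O(|\Xi(z)|)$ from $z$. By hypothesis, $G(z_0,y')=O(|y'|^j)$.

Put $g(u)=\lambda G(z,\varrho u)$, $P=|g(0)|$ and $\Lambda=|\nabla g_d(0)|$. Comparing $G(z,\cdot)$ with $G(z_0,\cdot)$, we obtain on the unit ball
$$\nabla^lg=O\big(\lambda^\nu+\varrho^lP+\varrho^{l-1}\Lambda\big),\qquad l\ge1. \tag{4.3}$$
If $X_z$ meets $\operatorname{supp}v$, then $|g|\le\lambda^\nu$ somewhere, and (4.3) gives $P\lesssim\lambda^\nu+\Lambda$. If also $\Lambda\ge C_1\lambda^\nu$ with $C_1$ large, then $|\nabla g_d|\ge\Lambda/2$ and all derivatives of $g$ are $O(\Lambda)$. In that event (4.2) applies.

Thus $Tv=O(\lambda^{-\infty})$ outside
$$E=\{z\in W\cap\mathbb M:\ |G(z,0)|\le Cr,\ |\nabla_{y'}G_d(z,0)|\le Cr/\varrho\}.$$
Since $\Xi$ is a submersion, $|E|\lesssim r^d\varrho^{-k}=r^m$. Also $\varrho^k|E|/\|v\|_0\lesssim r^b$, so (4.1) holds.

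*Part (c).* Appendix A constructs $v$ satisfying (4.1) with $m=d$ and $Tv=0$ off $E$. ∎

## 5. Examples satisfying the Bolker condition

In the first two corollaries, the interior of $\mathbb M$ is assumed to contain all planes or geodesics that meet $\overline\Omega$.

**Corollary 5.1.** *The unweighted $k$-plane transform has effective dimension $\max\{k+1,d-k\}$. If $2k<d$, then $\Delta\asymp\omega_{d-k}$ for all small $\varepsilon,\eta\ge0$.*

*Proof.* With $G(z,y')=Ay'+c$ and $z=(A,c)$, we have $\zeta=(\theta\otimes y',\theta)$. So all views of covectors over $\overline\Omega$ are regular. Injectivity follows from the Fourier slice theorem.

Given $(x,\xi)$, choose $k$-dimensional subspaces $P_1,P_2\subset\xi^\perp$ whose intersection has the least possible dimension, $i=\max\{0,2k-d+1\}$. For the views $x+P_1$ and $x+P_2$,
$$L_1\cap L_2=(P_1\cap P_2)\times(P_1^\perp\cap P_2^\perp).$$
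Hence $e=d-2k+2i$ and $(d+e)/2=\max\{d-k,k+1\}$. Apply Lemma 2.4, Corollary 3.3, and parts (a) and (b)2 of Theorem 4.1. ∎

**Corollary 5.2.** *The geodesic X-ray transform of a simple metric on a closed ball containing $\overline U$ in its interior has effective dimension $\max\{2,d-1\}$. If $d\ge3$, then $\Delta\asymp\omega_{d-1}$ for all small $\varepsilon,\eta\ge0$.*

*Proof.* The Bolker condition holds because there are no conjugate points, and injectivity is Mukhometov's theorem; see [7, 16].

If $d\ge3$, choose two geodesics through $x$ that are conormal to $\xi$ and have different tangent lines. Then $e=d-2$, so $m=d-1$. This matches Theorem 4.1(a).

If $d=2$, the choice $z_1=z_2$ gives $m=2$. All views of a covector describe the same curve, so Theorem 4.1(b)3 applies with $j=\infty$. ∎

The next result concerns photoacoustic tomography with constant sound speed. Fix $r_0>1$ and let $\Sigma$ be a closed subset of $\{|y|=r_0\}$. We integrate over spheres with centers in $\Sigma$ and radii in a compact subinterval of $(0,\infty)$ whose interior contains $[r_0-1,r_0+1]$.

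**Corollary 5.3.** *If $\Sigma$ is the whole sphere, the effective dimension is $(d+1)/2$. If $\Sigma$ is the complement of a nonempty open cap of diameter less than $2\sqrt{r_0^2-1}$, it is $d$.*

*Proof.* Take $U$ inside the detector sphere. For a sphere through $x$ with center $y$, put $\omega=(x-y)/|x-y|$ and $\xi=\sigma\omega$. Then $\zeta=\sigma(\omega_T,1)$, where $\omega_T$ is the component of $\omega$ tangent to the detector. Since $\omega$ points strictly inward, $(x,\xi)$ is a smooth function of $(z,\zeta)$. So $\pi$ is an injective immersion.

For injectivity we recall the argument of [1]. If $Tv=0$, the polynomials $p_l(y)=\int|x-y|^{2l}v(x)\,dx$ vanish on $\Sigma$, and hence on the whole detector sphere. The Laplacian of $p_l$ is a multiple of $p_{l-1}$. By induction and the maximum principle, all $p_l$ vanish. Thus the convolution of $v$ with a Gaussian vanishes, and $v=0$.

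The views of $(x,\xi)$ have their centers at the endpoints of the chord $x+\mathbb R\xi$ that lie in $\Sigma$. For the whole sphere, the two corresponding spheres touch at $x$ from opposite sides. The difference of their second fundamental forms is definite. Hence $L_1\cap L_2=\{0\}\times\mathbb R\xi$ and $e=1$. The resulting $m=(d+1)/2$ matches Theorem 4.1(b)1.

Now remove the cap. Every chord meeting $\overline\Omega$ has length at least $2\sqrt{r_0^2-1}$, so it has an endpoint in the interior of $\Sigma$. Assumption B therefore holds with $m=d$. A covector along the diameter through the center of the cap has only one view near $\mathbb M$. Theorem 4.1(b)3 applies with $j=\infty$. ∎

**Remark 5.4.** For plane curves under Assumption A, the exponent is governed by the order of contact. Suppose that every covector over $\overline\Omega$ has two regular views with contact of order at most $j$. Suppose also that some covector over $\Omega$ has all its views near $\mathbb M$ in mutual contact of order at least $j$. Then Lemma 2.4(b) and Theorem 4.1(b)3 show that the effective dimension is $2-1/j$.

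## 6. Cone-beam data

Let $d=3$ and $k=1$. Let $I$ be a finite disjoint union of circles, and let $y:I\to\mathbb R^3\setminus\overline U$ be a smooth source trajectory. We assume that, for some fixed $n_0$, almost every plane contains $y(\tau)$ for at most $n_0$ values of $\tau$. On $\mathbb M=I\times S^2$, put
$$Tv(\tau,\omega)=T_\tau v(\omega)=\int_0^\infty v(y(\tau)+r\omega)\,dr.$$
We also assume Tuy's condition [18]: every plane that meets $\overline\Omega$ intersects the trajectory transversally somewhere.

The views of $(x,\xi)$ are the rays through $x$ from sources in the plane $x+\xi^\perp$. For $x=y(\tau)+r\omega$, we have $\zeta=(\xi\cdot y'(\tau),r\xi)$. If $\xi\cdot y'(\tau)\ne0$, this determines $r$ and $\xi$ smoothly, so the view is regular.

Planes tangent to the trajectory produce degenerate views [6], and Assumption A fails. We suppress these views by applying the fidelity term to differences of neighboring projections:
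$$S_\lambda v(\tau,\omega):=Tv(\tau+1/\lambda,\omega)-Tv(\tau,\omega).$$
The corresponding derivative is familiar from exact inversion formulas [12, 18].

**Theorem 6.1.** *Let $s\ge1/2$, and let the trajectory be as above.*

(a) *Suppose that, for every $x\in\overline\Omega$, every plane through $x$ contains two transversal source points that are not collinear with $x$. Then $\Delta\asymp\omega_2$ for all small $\varepsilon,\eta\ge0$.*

(b) *Suppose that some plane meets the trajectory only transversally, and only at points of a single line through $\Omega$. Then the effective dimension is $3$.*

*In both cases the upper bound is attained by (1.2), applied to $S_\lambda$ and the differenced data, with $1/2\le t\le s\le2t$ and parameters as in Theorem 3.2.*

We first need a bound for the derivative $\partial_\tau Tv=T_\tau(y'\cdot\nabla v)$. Let $Rf(\theta,p)$ denote the integral of $f$ over the plane $\{x\cdot\theta=p\}$.

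**Lemma 6.2.** *We have $\|\partial_\tau Tv\|_{L^2}\lesssim\|v\|_{1/2}$ for $v\in\mathcal X^{1/2}$. Moreover, $\partial_\tau T$ is injective on smooth functions supported in $\overline\Omega$.*

*Proof.* Define $\mathcal Gg(\theta)=-\int_{S^2}g(\omega)\delta'(\omega\cdot\theta)\,d\omega$. Grangeat's formula [5] states that $\mathcal GT_\tau f(\theta)=\partial_pRf(\theta,y(\tau)\cdot\theta)$. Hence, for $f\in C_c^\infty(U)$,
$$\mathcal GT_\tau(y'\cdot\nabla f)(\theta)=(y'\cdot\theta)\,\partial_p^2Rf(\theta,y\cdot\theta). \tag{6.1}$$
If $v$ is smooth and $\partial_\tau Tv=0$, then Tuy's condition gives $\partial_p^2Rv=0$. Thus $v=0$.

By the Funk–Hecke formula, the eigenvalue of $\mathcal G$ on spherical harmonics of degree $l$ is $2\pi P_l'(0)$, where $P_l$ is the Legendre polynomial. For odd $l$ its modulus is comparable to $l^{1/2}$. The functions $T_\tau f$ are supported in caps uniformly smaller than a hemisphere. Such a function $g$ is a smooth multiple of its odd part, so $\|g\|_{H^{1/2}}\lesssim\|\mathcal Gg\|_{L^2}$.

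We use (6.1) and substitute $p=y(\tau)\cdot\theta$, which has multiplicity at most $n_0$. This gives
$$\int_I\|T_\tau(y'\cdot\nabla f)\|_{H^{1/2}(S^2)}^2\,d\tau\lesssim\|\partial_p^2Rf\|_{L^2}^2\lesssim\|f\|_1^2. \tag{6.2}$$
The bound by $\|f\|_1^2$ persists if $f$ on the left is multiplied by a smooth function $A(\tau,x)$. To see this, expand $A$ in a Fourier series in $\tau$.

Now let $v\in L^2$ be supported in a fixed compact subset of $U$. Write $v=f_0+\sum_i\partial_if_i$, where the $f_i$ are compactly supported in $U$ and $\|f_i\|_1\lesssim\|v\|_0$. Put $A=|x-y(\tau)|^{-1}$. Polar coordinates give $T_\tau\partial_iF=\nabla_i^{S}T_\tau(AF)$, where $\nabla^S$ is the spherical gradient. Therefore
$$T_\tau(y'\cdot\nabla\partial_if_i)=\nabla_i^S\Big[T_\tau\big(y'\cdot\nabla(Af_i)\big)-T_\tau\big((y'\cdot\nabla A)f_i\big)\Big].$$
The bracket is bounded in $L^2(I;H^{1/2})$, by (6.2) and the boundedness of $T_\tau$ from $H^1$ to $H^1$. The term with $f_0$ is covered by (6.2).

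Thus $\partial_\tau T$, composed with a fixed spatial cutoff, maps $L^2$ to $L^2(I;H^{-1/2})$ and $H^1$ to $L^2(I;H^{1/2})$. Interpolation proves the estimate. ∎

*Proof of Theorem 6.1.* By Lemma 2.4, Assumption B holds with $m=3$. In case (a) it holds with $m=2$, since two different lines through $x$ give $e=1$. The lower bounds follow from Theorem 4.1(a) and from Theorem 4.1(b)3 with $j=\infty$, respectively.

Differencing replaces $(\varepsilon,\eta)$ by $(2\varepsilon,2\eta)$. By Theorem 3.2, it remains to prove (3.5) for $S_\lambda$ with $a=0$, uniformly in $\lambda$.

Put $g=\partial_\tau Tv$, $g_\lambda=\lambda S_\lambda v$ and $\rho=\lambda^{-1/2}\|v\|_{1/2}$. The function $g_\lambda$ is an average of translates of $g$ in $\tau$ by at most $1/\lambda$. Lemma 6.2 and Fourier series in $\tau$ give
$$\|g_\lambda\|_{L^2}\lesssim\lambda^{1/2}\rho,\qquad\|g-g_\lambda\|_{H^{-1/2}(\mathbb M)}\lesssim\rho. \tag{6.3}$$

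Choose $V_{l,i}$ as in the proof of Theorem 3.1. Since $\partial_\tau T=\sum_ny_n'(\tau)T\partial_n$, Proposition 2.2(a) shows that $V_{l,i}\partial_\tau T$ is pseudodifferential of order zero. Its principal symbol acquires the factor $\mathrm i\,\xi\cdot y'$, and $\xi\cdot y'$ has a fixed nonzero sign near each chosen view. Gårding's inequality, with a suitable sign for each $l$, gives
$$\|v\|_0^2\lesssim\sum_l|\langle V_{l,1}g,V_{l,2}g\rangle|+\|v\|_{-1/2}^2.$$

The operators $V_{l,i}$ gain half a derivative. By (6.3), replacing $g$ by $g_\lambda$ in the inner products therefore costs $O(\rho\|v\|_0+\rho^2)$. Likewise, the part of the new inner products containing $1-\Pi_\lambda$ is $O(\rho^2)$. To the part containing $\Pi_\lambda$ we apply (3.3) with $\gamma=0$; its proof used only Assumption B. It follows that
$$\|v\|_0\lesssim\lambda^{(m-1)/2}\|g_\lambda\|_{L^1}+\rho+\|v\|_{-1/2}.$$

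The argument for (3.4), with the injectivity from Lemma 6.2, gives
$$\|v\|_{-1/2}\le\vartheta\|v\|_0+C_\vartheta\|g\|_{H^{-2}(\mathbb M)}.$$
Since $L^1(\mathbb M)\subset H^{-2}(\mathbb M)$, (6.3) bounds the last norm by a multiple of $\|g_\lambda\|_{L^1}+\rho$. Recalling that $b=(m+1)/2$ and using (6.3) once more, we obtain
$$\|v\|_0+\lambda^{1/2}\|S_\lambda v\|_{L^2}\lesssim\lambda^b\|S_\lambda v\|_{L^1}+\rho.$$
Finally, $\rho\le\vartheta\|v\|_0+C_\vartheta\lambda^{-t}\|v\|_t$ for $t\ge1/2$. Absorbing the first term proves (3.5). ∎

**Example 6.3.** Let $\Gamma_i$ be the circle of radius $r_0>\sqrt2$ about the origin in the plane $\{x_i=0\}$. A plane $\{x\cdot\theta=p\}$ with $|\theta|=1$ and $|p|\le1$ cuts $\Gamma_i$ transversally in two points whenever $\theta_i^2\le1/2$. This holds for at least two indices $i$.

Hence $\Gamma_1\cup\Gamma_2$ satisfies Tuy's condition. The plane $\{x_1=x_2\}$ meets it transversally and only on the $x_3$-axis. The effective dimension is $3$.

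For $\Gamma_1\cup\Gamma_2\cup\Gamma_3$, every plane meeting $\overline\Omega$ contains two such chords. If they coincide, they lie on a coordinate axis, and the third circle then supplies a different chord. The transversal source points are therefore never all collinear. Theorem 6.1(a) applies, and the effective dimension is $2$.

## 7. Conclusion and outlook

Stable tomographic reconstruction requires every singularity to be seen once. Under impulsive noise, the exponent also depends on whether it is seen a second time, by a geometrically different manifold. In the examples of Table 1.1, convex variational regularization attains the optimal exponents in the sense of (1.3).

Several questions remain open. We have not determined the effective dimension of every family, since $(d+e)/2$ need not meet the bounds of Theorem 4.1. When $m>d-k$, we do not know whether the condition $\varepsilon\ge\eta^K$ can be removed, except for the classical Radon transform. Sampled data, a posteriori parameter choice and nonlinear problems such as travel-time tomography also require further work.

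## Appendix A. Radon transforms with small support

We complete the proof of Theorem 4.1(c). The Helgason–Ludwig range theorem [8, Chapter I] gives the following criterion. Let $g$ be smooth and even on $S^{d-1}\times\mathbb R$ and vanish for $|p|>1/2$. Suppose that, for each $l\ge0$, the moment $\int g(\theta,p)p^l\,dp$ is the restriction of a homogeneous polynomial of degree $l$. Then $g=Rv$ for a smooth $v$ supported in $\{|x|\le1/2\}$.

With $r=\lambda^{\nu-1}$ and a unit vector $\theta_0$, put
$$A(\theta)=B(|\theta-\theta_0|/r)+B(|\theta+\theta_0|/r),\qquad f(p)=B(p/r)\cos(\lambda p).$$
The product $Af$ has support of measure $O(r^d)$ but violates the moment conditions. We correct it on a set of comparable measure.

Write $A=\sum_{L=1,2,4,\dots}A_L$, where $A_L$ collects the spherical harmonics of degree in $(L/2,L]$, and $A_1$ also contains the constant term. For all $n$ and $N$,
$$\|A_L\|_{C^n}\lesssim L^{n+d}\min\{1,(rL)^{-N}\}.$$
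Equip the polynomials of degree at most $L$ with the supremum norm on $J=[-1/2,1/2]$. Let $c_L$ be the norm of the functional $P\mapsto\int fP$ on this space. Integration by parts and Bernstein's inequality in the interior of $J$ give
$$c_L\lesssim\min\big\{1,\big((L+1/r)/\lambda\big)^N\big\}.$$
For $L\le\lambda^{1-\nu/2}$ we use the decay of $c_L$. For larger $L$ we have $rL\ge L^{\nu/2}$ and use the decay of $A_L$. Hence
$$c_L\|A_L\|_{C^n}=O((\lambda L)^{-N})\qquad\text{for all }n,N. \tag{A.1}$$

Take an equispaced grid in $J$ of mesh $L^{-2}/8$. At each grid point place a nonnegative smooth bump $\psi_i$ of integral one and width $r^dL^{-3}/8$, supported in $J$. Markov's inequality $\|P'\|_\infty\le2L^2\|P\|_\infty$ gives $\|P\|_\infty\le2\max_i|\int P\psi_i|$.

By the Hahn–Banach theorem, there is $f_L=\sum_ia_i\psi_i$ with $\sum_i|a_i|\le2c_L$ that has the same moments as $f$ up to degree $L$. We replace $f_L$ by its even part. Its support has measure $O(r^d/L)$. Define
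$$g=\sum_LA_L(\theta)(f-f_L)(p)=Af-\sum_LA_Lf_L.$$
By (A.1), the last sum converges and is $O(\lambda^{-\infty})$ in every $C^n$. The function $g$ is even and vanishes outside a set $E$ of measure $O(r^d)$.

The odd moments of $g$ vanish. For even $l$, the $l$th moment is a linear combination of the $A_L$ with $L<l$. It is therefore an even spherical polynomial of degree less than $l$, and so the restriction of a homogeneous polynomial of degree $l$. Thus $g=Rv$ with $v\in C_c^\infty(\Omega)$.

Finally, $\|v\|_\sigma\asymp\|Rv\|_{L^2(S^{d-1};H^{\sigma+(d-1)/2})}$ for every $\sigma$ [15, Theorem II.5.1]. This gives $\|v\|_0\asymp\lambda^{(d-1)/2}r^{d/2}$ and $\|v\|_s\lesssim\lambda^s\|v\|_0$. Since $\|g\|_{L^1}\lesssim r^d$, all bounds in (4.1) hold with $m=d$, and $Rv=0$ off $E$. ∎
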